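# Minimax Regret and the Limits of Adaptation for Smoothly Changing Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothly changing multi-armed bandits are commonly analysed under two assumptions: the expected rewards drift slowly, and the arms are nearly tied in few rounds. In this paper, we determine the minimax regret under these assumptions for every Hölder smoothness $\beta>0$ and every margin exponent $\alpha\ge0$. When $\alpha\beta\le1$, it is $\tilde\Theta(T^{1-\beta(1+\alpha)/(2\beta+1)})$. When $\alpha\beta>1$, it is $\tilde\Theta(T^{k/(2k+1)})$ with $k=\lfloor1/\alpha\rfloor$, so the exponent is a staircase in $\alpha$ and no longer depends on $\beta$. We then characterize exactly which regret exponents one policy can attain simultaneously when $\alpha$ and $\beta$ are unknown. In particular, a single policy attains the minimax exponent on every class where that exponent is at least $(3-\sqrt5)/2\approx0.382$, and this threshold cannot be lowered.

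## 1. Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly plays one of $K$ arms and sees only the reward of that arm. In recommendation and advertising, the expected rewards often move gradually. The learner must then keep testing arms that were bad in the past, and its regret is measured against the best arm of each round.

Combes and Proutiere (2014), Trovò et al. (2020) and Qi, Wang and Zhu (2023) study this smoothly changing setting under a Lipschitz assumption and a margin assumption. The second assumption limits the time during which two arms are nearly tied. These works prove upper bounds for sliding-window methods and for Discounted Thompson Sampling, with parameters tuned to the environment. They leave two basic questions open. What is the best possible regret under such assumptions? Can it be reached without knowing how smooth the environment is or how rare the ties are?

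In this paper, we answer both questions for all orders of smoothness and all margin exponents.

- **Minimax rates.** Theorem 1 gives the minimax regret up to logarithmic factors. There is a phase transition at $\alpha\beta=1$. Beyond it, the only possible exponents are $0,\frac13,\frac25,\frac37,\dots$
- **Adaptation.** Theorem 2 gives a necessary and sufficient condition for a list of exponents to be attainable by one policy. The matching algorithm tests its own smoothness assumption with random audits, which are cheap wherever the arms are well separated.
- **A sharp threshold.** Corollary 1 shows that adaptation costs nothing in the exponent down to $T^{(3-\sqrt5)/2}$, and no further. Previous guarantees for unknown Hölder smoothness are all above $\sqrt T$.

## 2. Related Work

Many algorithms for changing environments forget old observations (Garivier & Moulines, 2011; Besbes et al., 2014). For drift at most $\sigma$ per round and a linear margin condition, Combes and Proutiere (2014) obtain regret $\tilde O(\sigma^{1/4}T)$. Trovò et al. (2020), Qi et al. (2023) and Fiandri et al. (2024) give bounds of a similar form for Thompson sampling. With $\sigma$ of order $1/T$, this is $\tilde O(T^{3/4})$. Slivkins (2014) and Krishnamurthy and Gopalan (2021) give instance-dependent bounds for slowly varying rewards. Such bounds can be combined with a margin condition when $\beta\le1$, so the new content of Theorem 1 lies mainly in $\beta>1$.

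Without a margin condition, the minimax exponent is $(\beta+1)/(2\beta+1)$ (Manegueu et al., 2021; Jia et al., 2023; Suk, 2024). Suk (2024) shows that it can be attained without knowing $\beta$. This is the case $\alpha=0$ of our results and is the closest earlier work. Jia et al. and Suk also exploit the fact that a smooth function with several nearby zeros must be small, which is the idea behind our Lemma 2.

For contextual bandits with i.i.d. one-dimensional contexts, the exponent $1-\beta(1+\alpha)/(2\beta+1)$ is known (Rigollet & Zeevi, 2010; Perchet & Rigollet, 2013; Hu et al., 2022). Gur et al. (2022) show that adaptation to smoothness can fail in that model. Those upper bounds do not apply when the context is time, because each context then occurs once and in increasing order. Locatelli and Carpentier (2018) and Hadiji (2019) study the price of adaptation for continuum-armed bandits, and we follow Hadiji in asking for all attainable lists of exponents. Our lower bounds use the hidden-bump argument of these works and the hypercube construction of Audibert and Tsybakov (2007).

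The algorithm builds on three known ideas. These are multiscale residual constraints (Davies & Kovac, 2001), counting rounds with wide confidence intervals (Russo & Van Roy, 2013), and randomly scheduled exploration at many scales (Auer et al., 2019; Wei & Luo, 2021; Suk & Kpotufe, 2022).

## 3. Problem Formulation

There are $K\ge2$ arms, where $K$ is fixed, and a known horizon $T$. In round $t$ the learner plays arm $i_t$ and observes $X_t(i_t)\in[0,1]$. Rewards are independent, with means $\mu_t(i)=f_i(t/T)$ for unknown functions $f_i:[0,1]\to[0,1]$. Let $\mu_t^*=\max_i\mu_t(i)$, $\Delta_t(i)=\mu_t^*-\mu_t(i)$ and $\Delta_t=\Delta_t(i_t)$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta_t .$$

**Smoothness.** For $\beta>0$, put $d=\lceil\beta\rceil-1$. Let $\Sigma(\beta,\lambda)$ be the set of $d$ times differentiable functions $\varphi$ on $[0,1]$ such that $|\varphi^{(j)}|\le\lambda$ for $0\le j\le d$ and
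$$|\varphi^{(d)}(x)-\varphi^{(d)}(x')|\le\lambda|x-x'|^{\beta-d}.$$
These sets shrink as $\beta$ grows. On an interval of length $\ell$, every member is within $\lambda\ell^\beta$ of its Taylor polynomial of degree $d$.

**Assumption 1.** Every $f_i$ belongs to $\Sigma(\beta,\lambda)$.

**Margin.** Let $H(y)=\{x\in[0,1]:\min_{i\ne j}|f_i(x)-f_j(x)|\le y\}$.

**Assumption 2.** The Lebesgue measure of this set satisfies $|H(y)|\le Fy^\alpha$ for all $y>0$.

The case $\alpha=\beta=1$ corresponds to the assumptions of Qi et al. (2023) with drift $\lambda/T$ and at most $FyT$ nearly tied rounds. For $\alpha=0$ and $F\ge1$, Assumption 2 is vacuous.

Let $\mathcal P(\alpha,\beta;\lambda,F)$ be the set of environments satisfying both assumptions. We call a pair $h=(\alpha,\beta)$ a *class*. A policy, which may depend on $T$, *attains exponent $\rho$ on $h$* if, for all fixed $\lambda$ and $F$,
$$\sup_{\mathcal P(\alpha,\beta;\lambda,F)}R_T\le T^{\rho+o(1)}.$$
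The notation $\tilde O$ hides constants and powers of $L:=\log T$.

With $k=\lfloor1/\alpha\rfloor$, define the *effective margin exponent* $a$ and the *rate* $r$ of a class by
$$
(a,r)=\begin{cases}\Big(\alpha,\ 1-\dfrac{\beta(1+\alpha)}{2\beta+1}\Big),&\alpha\beta\le1,\\[2ex]
\Big(\dfrac1k,\ \dfrac k{2k+1}\Big),&\alpha\beta>1,\end{cases}\tag{1}
$$
where $a=\infty$ if $k=0$. Then $a\ge\alpha$, and $a\beta\le1$ exactly when $\alpha\beta\le1$. In both cases,
$$r=\max\Big\{\frac1{2+a},\ 1-\frac{\beta(1+a)}{2\beta+1}\Big\}.\tag{2}$$
We write $\alpha_h,\beta_h,a_h,r_h$ for the quantities of class $h$, and put $b_h=\beta_h/(\beta_h+1)$.

## 4. Elimination with Random Audits

In this section, we define Elimination with Random Audits (ERA). Its input is a finite set $\mathcal H$ of classes and a target exponent $\rho_h\in[r_h,1)$ for each class. It does not need $\lambda$ or $F$. Below, $s$ ranges over $\{\beta_h:h\in\mathcal H\}$, and *dyadic* means of the form $2^{-j}$ with $j\ge0$.

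Let $\mathcal C_t(s,i)$ be the set of $[0,1]$-valued $\varphi\in\Sigma(s,L)$ such that, for every interval $I$ of rounds before $t$,
$$\Big|\sum_{u\in I:\,i_u=i}\big(X_u(i)-\varphi(u/T)\big)\Big|\le\sqrt{2L\,N_I(i)} .$$
Here $N_I(i)$ is the number of plays of $i$ in $I$. These sets are compact in the uniform norm, and they shrink as $t$ or $s$ grows.

The value $s$ is *alive* if $\mathcal C_t(s,i)$ is nonempty for every $i$. Let $\hat\beta_t$ be the largest alive value. For alive $s$, let $U_t(s,i)$ and $D_t(s,i)$ be the maximum and minimum of $\varphi(t/T)$ over $\mathcal C_t(s,i)$. The *width* of an arm and the set of *candidates* are
$$w_t(s,i)=U_t(s,i)-D_t(s,i),\qquad \mathcal A_t(s)=\{i:U_t(s,i)\ge\max_jD_t(s,j)\}.$$
The set $\mathcal A_t(s)$ shrinks as $s$ grows. The *ambiguity* $z_t(s)$ is the largest width of a candidate if there are at least two candidates, and is zero otherwise.

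By default, ERA acts on the smoothest alive value. A rougher class may object when its own ambiguity exceeds a tolerance. An audit lowers this tolerance for a while, and a budget limits the total ambiguity that a class may act on. The parameters are
$$\theta_s=L^3T^{-s/(2s+1)},\qquad \bar\xi_h=\max\{\theta_{\beta_h},\,T^{-(1-\rho_h)b_h}\},\qquad n_\epsilon=\lceil L^4/\epsilon^2\rceil,$$
$$\Gamma_h(a)=\max\Big\{\frac1{2+a},\ (1-\rho_h)(1-ab_h)\Big\},\qquad B_h=L^{6+2/\beta_h}\,T^{\Gamma_h(a_h)}.$$
The function $\Gamma_h$ is nonincreasing, and $\Gamma_h(\infty)=0$.

**Algorithm 1 (ERA).** Set the charge of every class to zero. In each round $t$:

1. For each $h\in\mathcal H$ and each dyadic $\epsilon\in[\theta_{\beta_h},\bar\xi_h]$, independently start an *audit* $(h,\epsilon)$ with probability $\epsilon T^{-\rho_h}$. It runs in rounds $t,\dots,t+n_\epsilon-1$. Audits may overlap.
2. Let $\xi_t(h)$ be the smallest $\epsilon$ among the running audits of $h$, or $\bar\xi_h$ if there is none.
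3. If no value is alive, play any arm and end the round.
4. Class $h$ *objects* if $\beta_h<\hat\beta_t$, its charge is at most $B_h$, and $z_t(\beta_h)>\xi_t(h)$.
5. If some class objects, choose an objecting $h$ with the smallest $\beta_h$, set $s_t=\beta_h$, and add $z_t(s_t)$ to its charge. Otherwise set $s_t=\hat\beta_t$.
6. Play an arm $i_t\in\mathcal A_t(s_t)$ that maximizes $w_t(s_t,i)$.

**Related to Successive Elimination.** If $\mathcal H$ has one element, there are no objections. ERA then plays the least well known arm that could still be optimal, and it does not use $\alpha$.

**Related to Replay Algorithms.** A replay, as in Suk and Kpotufe (2022), samples discarded arms afresh. An audit keeps all past data and only lowers a tolerance. Its cost is therefore concentrated on nearly tied rounds, which lets ERA benefit from Assumption 2.

## 5. Our Results

### 5.1 Known Smoothness

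**Theorem 1.** *Let $\alpha\ge0$ and $\beta>0$, and let $r$ be given by (1). For all $\lambda$ and $F$, ERA with $\mathcal H=\{(\alpha,\beta)\}$ has regret $\tilde O(T^r)$, uniformly over $\mathcal P(\alpha,\beta;\lambda,F)$. Conversely, if $\lambda$ and $F$ are large enough constants, every policy has regret $\Omega(T^r)$ in some Bernoulli environment of this set.*

**Remark 1.** For $\alpha=1$, the exponent is $1/(2\beta+1)$ when $\beta\le1$, and it stays at $1/3$ for all larger $\beta$. Thus smoothness beyond Lipschitz does not help, in contrast with the case $\alpha=0$. For $\alpha=2/5$, the exponent falls continuously to $5/12$ at $\beta=5/2$ and then jumps to $2/5$.

### 5.2 Unknown Smoothness and Margin

**Theorem 2.** *Let $\mathcal H$ be a finite set of classes, and let $\rho_h\in[0,1)$ for $h\in\mathcal H$. Some policy attains exponent $\rho_h$ on every $h\in\mathcal H$ if and only if*

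*(i) $\rho_h\ge r_h$ for every $h$, and*

*(ii) for all $h,h'\in\mathcal H$ with $\beta_{h'}<\beta_h$,*
$$\rho_h\ \ge\ (1-\rho_{h'})\Big(1-\max\{a_h,a_{h'}\}\,\frac{\beta_{h'}}{\beta_{h'}+1}\Big).$$

*When these conditions hold, ERA has regret $\tilde O(T^{\rho_h})$ uniformly over $\mathcal P(\alpha_h,\beta_h;\lambda,F)$, for every $h\in\mathcal H$ and all $\lambda,F$.*

Let $\phi=(\sqrt5-1)/2$, so that $\phi^2=1/(2+\phi)=(3-\sqrt5)/2$. Define
$$\kappa(a)=\frac1{2+a}\ \text{ for }a\le\phi,\qquad \kappa(a)=\Big(1+\sqrt{\tfrac a{1+a}}\Big)^{-2}\ \text{ for }\phi<a<\infty,\qquad\kappa(\infty)=0.$$

**Corollary 1.**

*(a) One policy, depending only on $K$ and $T$, attains exponent $\max\{r_h,\kappa(a_h)\}$ on every class $h$. In particular, it attains the minimax exponent on every class with $r_h\ge(3-\sqrt5)/2$. These include all classes with $\alpha\le1/2$.*

*(b) For a fixed $\alpha$, some policy attains the minimax exponent for all $\beta>0$ if and only if $\alpha\le(\sqrt5-1)/2$.*

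*(c) For every $r_0<(3-\sqrt5)/2$, no policy attains the minimax exponent on all classes with $r_h\ge r_0$.*

**Remark 2.** The linear margin condition used in earlier work lies beyond the threshold. Take $\alpha=1$. By condition (ii), a policy that is minimax for $\beta=1/\sqrt2$ has exponent at least $6-4\sqrt2\approx0.343$ on the Lipschitz class, where the minimax exponent is $1/3$. The policy in part (a) attains this pair of exponents.

## 6. Proofs of Upper Bounds

We prove the upper bound in Theorem 2. The upper bound in Theorem 1 is the case of a single class with $\rho_h=r_h$.

Fix $h^*=(\alpha,\beta)\in\mathcal H$ and an environment in $\mathcal P(\alpha,\beta;\lambda,F)$. Write $a,r,\rho$ for $a_{h^*},r_{h^*},\rho_{h^*}$. Positive constants $c$ and $C$ depend only on $K$, $\mathcal H$, the targets, $\lambda$ and $F$. We take $T$ large in terms of these quantities, so in particular $L\ge\lambda$.

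**Proof outline.** Rounds with very small gaps are controlled by the margin. Rounds claimed by a class rougher than $h^*$ are paid for by its charge. Among the remaining rounds, those in which the played arm has a wide interval are few. In every other round, $\hat\beta_t$ underestimates the best mean. An audit of $h^*$ that starts in such a round refutes $\hat\beta_t$, provided that the gaps are stable, and only finitely many values can be refuted.

We first state the lemmas, which are proved in Appendix B.

**Lemma 1.** *If $a<\infty$, then $|H(y)|\le Cy^a$ for all $y>0$. If $a=\infty$, then $H(y)$ is empty for $y<c$.*

**Definition 1 (Quantities $M$, $W_s$, $\mathcal J$).** Let $M(y)$ be the number of rounds with $t/T\in H(16y)$. Put $W_s(y)=y^{a-1/s}$ if $as\le1$, and $W_s(y)=1$ otherwise. Split $[0,1]$ into $\lceil y^{-1/s}\rceil$ equal cells, and let $\mathcal J(s,y)$ be the set of cells that meet $H(16y)$.

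**Lemma 2.** *For $s\le\beta$ and $y\in[1/T,1]$, the set $\mathcal J(s,y)$ has at most $CL\,W_s(y)$ cells.*

**Definition 2 (Stable round).** Round $t$ is *$\epsilon$-stable* if $t+n_\epsilon\le T$ and the following holds for all arms $i,j$: if $\mu_t(j)-\mu_t(i)>3\epsilon$, then $\mu_u(j)-\mu_u(i)>2\epsilon$ for all $t\le u<t+n_\epsilon$.

**Lemma 3.** *For $\epsilon\in[\theta_\beta,1]$, all but $\tilde O(W_\beta(\epsilon)/\epsilon^2)$ rounds are $\epsilon$-stable.*

**Lemma 4.** *Let $y\in[1/T,1]$. Among any $n$ consecutive rounds, the number in which $s$ is alive and $w_t(s,i_t)\ge y$ is at most*
$$\frac{CL^3}{y^2}\Big(1+\frac nT\Big(\frac{L^2}y\Big)^{1/s}\Big).$$

**Lemma 5.** *Let $\epsilon\in[\theta_\beta,1]$. Suppose that arm $i$ is played at least $n_\epsilon/(2K)$ times in rounds $t,\dots,t+n_\epsilon-1$. Then any two members of $\mathcal C_{t+n_\epsilon}(\beta,i)$ differ by at most $\epsilon$ at the point $t/T$.*

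We also need some elementary bounds. The definition of $\theta_s$ gives
$$T\epsilon^{2+1/s}\ge L^{6+3/s}\quad\text{and}\quad n_\epsilon\le T(\epsilon/L^2)^{1/s}\qquad\text{for }\epsilon\in[\theta_s,1].\tag{3}$$

Now let $y\in[\theta_\beta,1]$. Each $f_i$ moves by at most $\lambda T^{-\min(\beta,1)}\le y$ within one round. So $M(y)\le T|H(18y)|$, which is at most $CTy^a$ when $a<\infty$. Hence
$$\min\{y^{-1},\,yM(y)\}\le CT^{1/(2+a)},\tag{4}$$
$$\min\{W_\beta(y)/y,\ yM(y)\}\le CT^r,\qquad \theta_\beta M(\theta_\beta)=\tilde O(T^r).\tag{5}$$
For (4), compare $y$ with $T^{-1/(2+a)}$. If $a\beta>1$, the first bound in (5) is (4). If $a\beta\le1$, it holds because $y^{a-1-1/\beta}$ is decreasing and equals $T^r$ at $y=T^{-\beta/(2\beta+1)}$. The second bound in (5) follows from (2). When $a=\infty$, all three bounds hold because $M(y)=0$ for $y<c$.

The proof is in five steps.

**Step 1 (Valid intervals).** Apply the Azuma–Hoeffding inequality to the first $n$ plays of arm $i$ from a given round onward. Take a union bound over $i$, $n$ and the starting round. With probability at least $1-2KT^{-2}$, we obtain $f_i\in\mathcal C_t(s,i)$ for all $t$, all $i$ and all $s\le\beta$. Call this event $\mathcal E_1$.

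On $\mathcal E_1$ we have $\hat\beta_t\ge\beta$, and an optimal arm $i^*$ is a candidate for every $s\le\beta$. If $i$ is another candidate, then
$$\mu_t^*\le D_t(s,i^*)+z_t(s)\le U_t(s,i)+z_t(s)\le\mu_t(i)+2z_t(s).$$
Therefore, for $s\le\beta$,
$$\Delta_t(i)\le2z_t(s)\ \text{ for all }i\in\mathcal A_t(s),\qquad\text{and}\qquad t/T\in H(2z_t(s))\ \text{ if }z_t(s)>0.\tag{6}$$

**Step 2 (Charges).** Fix $h\in\mathcal H$ with $s:=\beta_h\le\beta$. For dyadic $y$, consider the rounds charged to $h$ with $z_t(s)\in(y/2,y]$. Such rounds exist only if $y>\theta_s\ge\theta_\beta$. On $\mathcal E_1$, they lie in cells of $\mathcal J(s,y)$ by (6). The played arm has width $z_t(s)$, so by Lemma 4 each cell contains at most $CL^{3+2/s}y^{-2}$ of them.

Let $Z$ be the number of audits $(h,\epsilon)$ with $\epsilon<y$ that run during some round in these cells. By (3), each such audit lasts at most $Ty^{1/s}$ rounds, so it meets at most four cells. The variable $Z$ is a sum of independent Bernoulli variables, with
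$$\mathbb EZ\le|\mathcal J(s,y)|\cdot3Ty^{1/s}\cdot yT^{-\rho_h}.$$
Since $\mathbb Ee^Z\le e^{2\mathbb EZ}$, we have $Z\le2\mathbb EZ+3L$ with probability at least $1-T^{-3}$.

Let $\mathcal E$ be the intersection of $\mathcal E_1$ with these events, over all such $h$ and $y$. Its complement contributes $O(1)$ to the regret. We work on $\mathcal E$ from now on.

If $y\le\bar\xi_h$, a charged round at level $y$ requires a running audit with $\epsilon<y$. So at most $4Z$ cells contain such a round. If $y>\bar\xi_h$, then $y^{1+1/s}T^{1-\rho_h}\ge1$. In both cases, Lemma 2 bounds the number of cells containing such a round by
$$CL\big(1+W_s(y)\min\{1,\ y^{1+1/s}T^{1-\rho_h}\}\big).$$
The charge at level $y$ is therefore at most
$$CL^{4+2/s}\Big(y^{-1}+W_s(y)\min\{y^{-1},\ y^{1/s}T^{1-\rho_h}\}\Big).$$

If $as>1$, the second term in parentheses is at most $y^{-1}$. If $as\le1$, it equals
$$\min\{y^{a-1-1/s},\ y^aT^{1-\rho_h}\}\le T^{(1-\rho_h)(1-ab_h)}.$$
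This holds because the first entry decreases in $y$, the second does not, and they agree at $y=T^{-(1-\rho_h)b_h}$.

The charge at level $y$ is also at most $yM(y)$. Using (4) and summing over $y$, the total charge of $h$ is at most
$$CL^{5+2/s}\,T^{\Gamma_h(a)}.\tag{7}$$

This bound has two consequences. First, the charge of $h^*$ never exceeds $B_{h^*}$. Whenever $s_t>\beta$, the class $h^*$ did not object, so $z_t(\beta)\le\xi_t(h^*)$. Since $i_t\in\mathcal A_t(s_t)\subseteq\mathcal A_t(\beta)$, (6) gives
$$s_t>\beta\quad\Longrightarrow\quad\Delta_t\le2\xi_t(h^*).\tag{8}$$

Second, the charge of any $h$ is at most $B_h+1$ by construction. Together with (7), this bounds it by $\tilde O(T^{\Gamma_h(\max\{a,a_h\})})$. For $\beta_h<\beta$, conditions (i) and (ii) and identity (2) give $\Gamma_h(\max\{a,a_h\})\le\rho$. By (6), the rounds with $s_t<\beta$ have total regret $\tilde O(T^\rho)$.

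**Step 3 (Small gaps and wide intervals).** By (5), the rounds with $\Delta_t\le16\theta_\beta$ have total regret $\tilde O(T^r)$.

Among the other rounds, consider those with $w_t(\beta,i_t)\ge\Delta_t/4$ and $\Delta_t\in(y/2,y]$, for dyadic $y$. They lie in cells of $\mathcal J(\beta,y)$. By Lemmas 2 and 4, their number is $\tilde O(W_\beta(y)/y^2)$. It is also at most $M(y)$. Using (5) and summing over $y$, their total regret is $\tilde O(T^r)$.

The remaining rounds satisfy
$$s_t\ge\beta,\qquad\Delta_t>16\theta_\beta,\qquad w_t(\beta,i_t)<\Delta_t/4.\tag{9}$$

**Step 4 (An audit refutes a pessimistic value).** Define the *shortfall*
$$S_t=\mu_t^*-\max_jU_t(\hat\beta_t,j).$$
Suppose that $t$ is $\epsilon$-stable, that $S_t>4\epsilon$, and that an audit $(h^*,\epsilon)$ starts at $t$. Write $n=n_\epsilon$. We claim that $\hat\beta_{t+n}<\hat\beta_t$.

Let $u$ be a round of the audit with $\Delta_u>2\epsilon$. By (8), $s_u\le\beta$. By (6), $w_u(s_u,i_u)=z_u(s_u)>\epsilon$. This width also exceeds $\theta_{s_u}$. For $s_u=\beta$ this is because $\epsilon\ge\theta_\beta$, and for $s_u<\beta$ it is because a class objected.

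Apply Lemma 4 with $y=\max\{\epsilon,\theta_s\}$ for each $s\le\beta$, and use (3). The number of such rounds $u$ is at most
$$CL^3/\epsilon^2+Cn/L^3\le n/2.$$

Hence some arm $i$ is played at least $n/(2K)$ times during the audit, in rounds where its gap is at most $2\epsilon$. Stability gives $\Delta_t(i)\le3\epsilon$.

Suppose that $\varphi\in\mathcal C_{t+n}(\hat\beta_t,i)$. Both $\varphi$ and $f_i$ belong to $\mathcal C_{t+n}(\beta,i)$, so Lemma 5 gives
$$\varphi(t/T)\ge\mu_t^*-4\epsilon>U_t(\hat\beta_t,i).$$
This contradicts $\varphi\in\mathcal C_t(\hat\beta_t,i)$. Thus $\mathcal C_{t+n}(\hat\beta_t,i)$ is empty, which proves the claim.

**Step 5 (The remaining rounds).** Let $t$ satisfy (9), and let $j$ maximize $U_t(s_t,\cdot)$. Then $j$ is a candidate, so it is no wider than $i_t$. Also $D_t(s_t,j)\le U_t(s_t,i_t)$, since $i_t$ is a candidate. Therefore
$$U_t(s_t,j)\le U_t(s_t,i_t)+w_t(s_t,i_t)\le\mu_t(i_t)+2w_t(\beta,i_t)<\mu_t^*-\Delta_t/2.$$
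It follows that $S_t>\Delta_t/2$. It also follows that $s_t>\beta$, because the intervals for $\beta$ are valid. By (8), $\Delta_t\le2\bar\xi_{h^*}$.

Choose the dyadic $\epsilon$ with $\Delta_t\in(8\epsilon,16\epsilon]$. Then $\epsilon\in[\theta_\beta,\bar\xi_{h^*}]$ and $S_t>4\epsilon$.

For fixed $\epsilon$ and $s$, list the $\epsilon$-stable rounds with $\hat\beta_t=s$ and $S_t>4\epsilon$. Whether $t$ is on this list is determined before the audit coins of round $t$ are tossed. Let $G_{\epsilon,s}$ count the listed rounds up to and including the first in which an audit $(h^*,\epsilon)$ starts, or all of them if there is no such round. Without conditioning on $\mathcal E$, we have $\mathbb EG_{\epsilon,s}\le T^\rho/\epsilon$. On $\mathcal E$, Step 4 shows that at most $n_\epsilon$ further rounds are listed.

Lemma 3 accounts for the unstable rounds. So the number of rounds satisfying (9) at level $\epsilon$ is at most
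$$\sum_sG_{\epsilon,s}+\min\big\{\tilde O(W_\beta(\epsilon)/\epsilon^2),\ M(\epsilon)\big\}.$$
Each of them costs at most $16\epsilon$. By (5), their expected regret, summed over $\epsilon$, is $\tilde O(T^\rho+T^r)$.

Adding the bounds of Steps 2, 3 and 5 gives $R_T=\tilde O(T^\rho)$. ∎

## 7. Proofs of Lower Bounds

All rewards in this section are Bernoulli. To a function $g$ with $|g|\le4$, associate the environment
$$f_1=\tfrac12,\qquad f_2=\tfrac12+\tfrac g{16},\qquad f_i=\tfrac i{8K}\quad(i\ge3).$$
Every pair of arms other than $\{1,2\}$ is separated by at least $1/(8K)$.

We say that $g$ *belongs to class* $(\alpha,\beta)$ if $g\in\Sigma(\beta,C)$ and $|\{|g|\le y\}|\le Cy^\alpha$ for $y\le1$, with $C$ independent of $T$. Its environment then lies in $\mathcal P(\alpha,\beta;\lambda,F)$ for suitable constants $\lambda$ and $F$. Let $R_g(I)$ be the expected regret in this environment over a set $I$ of rounds. We identify round $t$ with the point $t/T$.

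**Lemma 6.** *Let $\Delta\le1$, and let $J\subseteq I$ be sets of rounds with $|J|\ge\Delta^{-2}/4$. Suppose that*

- *$g=g'$ at all rounds outside $I$ up to the last round of $J$;*
- *$g\le-\Delta$ and $|g'-g|\le4\Delta$ on $I$;*
- *$g'\ge\Delta$ on $J$.*

*Then every policy satisfies $R_g(I)\ge c/\Delta$ or $R_{g'}(J)\ge c\Delta|J|$, where $c>0$ is an absolute constant.*

**A family of environments.** Take two classes $h$ and $h'=(\alpha',\beta')$, possibly equal. Put $a=a_h$ and $\bar a=\max\{a_h,a_{h'}\}$, and assume $\bar a\beta'\le1$. Then $a_{h'}=\alpha'$. We read a power with exponent $1/0$ as the zero function.

Choose a smooth $\chi_0:\mathbb R\to[-1,1]$ that equals $1$ outside a compact subset of $(0,1)$, equals $-1$ on $[\frac13,\frac23]$, and has exactly two zeros, both simple. Set $\chi=\chi_0$ if $\alpha'\le1$, and $\chi=\operatorname{sign}(\chi_0)|\chi_0|^{1/\alpha'}$ otherwise. Since $\alpha'\beta'\le1$, the function $\chi$ is $\beta'$-Hölder. Also $|\{|\chi|\le y\}|\le Cy^{\alpha'}$ for $y<1$.

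For $\Delta\in(0,1)$, let $\ell=\Delta^{1/\beta'}$ and $m=\lfloor\Delta^{\bar a}/\ell\rfloor\ge1$. Let $I_j=((j-1)\ell,j\ell]$ for $j\le m$, and let $J_j$ be the set of rounds in the middle third of $I_j$. For $\omega\subseteq\{1,\dots,m\}$, define
$$g^\circ(x)=-\Delta-x^{1/a},\qquad g_\omega(x)=g^\circ(x)\prod_{j\in\omega}\chi\Big(\frac x\ell-j+1\Big)-(x-\Delta^{\bar a})_+^{1/\bar a}.$$
On $[0,\Delta^{\bar a}]$ we have $-2\Delta\le g^\circ\le-\Delta$.

**Lemma 7.** *The function $g^\circ$ belongs to class $h$, and every $g_\omega$ belongs to class $h'$. The constants do not depend on $\Delta$ or $\omega$.*

### 7.1 Proof of the Lower Bound in Theorem 1

Suppose first that $\alpha\beta\le1$. Use the family with $h'=h$ and $\Delta=T^{-\beta/(2\beta+1)}$. Then $T\ell=\Delta^{-2}$, so $|J_j|\ge\Delta^{-2}/4$ for large $T$. For $j\notin\omega$, Lemma 6 gives
$$R_{g_\omega}(I_j)+R_{g_{\omega\cup\{j\}}}(I_j)\ge c/\Delta.$$
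Sum over $j$ and average over $\omega$. Some $g_\omega$ then has regret at least $cm/(2\Delta)$, which is of order $\Delta^{\alpha-1-1/\beta}=T^r$.

Next suppose that $\alpha\beta>1$ and $k\ge1$. Put $\Delta=T^{-k/(2k+1)}$ and
$$g(x)=-\Delta-(\tfrac12-x)^k,\qquad g'=g+3\Delta.$$
Both functions belong to the class, by Fact 1 and $1/k\ge\alpha$. Apply Lemma 6 with $I$ the rounds in $[0,\frac12]$ and $J$ the rounds in $[\frac12-\Delta^{1/k},\frac12]$. Since $T\Delta^{1/k}=\Delta^{-2}$, one of the two regrets is at least $c/\Delta=cT^r$.

If $k=0$, the constant functions $g=\pm1$ give constant regret in the first round. ∎

### 7.2 Proof of Necessity in Theorem 2

Condition (i) follows from Theorem 1. For (ii), write $\beta',b',\rho'$ for the quantities of $h'$, and put $\bar a=\max\{a_h,a_{h'}\}$.

**Case $\bar a\beta'>1$.** Here (ii) follows from (i). This is clear if $\bar a=\infty$. Otherwise $1-\bar ab'<1/(1+\bar a)$, while (2) gives $\rho'\ge1/(2+\bar a)$. Hence
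$$(1-\rho')(1-\bar ab')\le\frac1{2+\bar a}\le r_h.$$

**Case $\bar a\beta'\le1$.** Fix $\eta\in(0,1-\rho')$ and use the family with $\Delta=T^{-(1-\rho'-\eta)b'}$. We have $\rho'\ge r_{h'}\ge\beta'/(2\beta'+1)$. So $\Delta\ge T^{-\beta'/(2\beta'+1)}$, and $|J_j|\ge T\ell/4\ge\Delta^{-2}/4$ for large $T$.

Apply Lemma 6 to $g^\circ$ and $g_{\{j\}}$. Its second alternative would give regret of order at least $T\Delta\ell=T^{\rho'+\eta}$ in class $h'$. For large $T$, this is impossible for every $j$. Thus $R_{g^\circ}(I_j)\ge c/\Delta$ for all $j\le m$. The regret in the environment $g^\circ$, which belongs to class $h$, is then of order at least
$$\Delta^{\bar a-1-1/\beta'}=T^{(1-\rho'-\eta)(1-\bar ab')}.$$
Letting $\eta\downarrow0$ proves (ii). ∎

## 8. Discussion

In this paper, we have determined the minimax regret of smoothly changing bandits under a margin condition, and all lists of exponents that can be attained when smoothness and margin are unknown. Above $T^{(3-\sqrt5)/2}$, knowing these parameters does not improve the exponent. Below it, a learner may have to choose between rough and smooth environments, and Theorem 2 describes the available choices.

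Some limitations remain. The number of arms is treated as a constant, and the logarithmic factors are not optimized. The confidence intervals of ERA are defined by convex programs over Hölder balls, and we give neither an efficient implementation nor experiments. Assumption 2 concerns all pairs of arms, as in Qi et al. (2023), and our proofs do not cover a margin condition on the two best arms alone. It also remains open whether a Thompson sampling algorithm can attain these exponents.

## Appendix A. Facts

**Fact 1** (sublevel estimate; see Carbery et al., 1999). Let $j\ge1$. If $g$ is $j$ times continuously differentiable on an interval and $|g^{(j)}|\ge v>0$ there, then $|\{|g|\le y\}|\le C_j(y/v)^{1/j}$.

**Fact 2** (Abbasi-Yadkori et al., 2011). Let $e_1,\dots,e_n\in\mathbb R^q$ satisfy $\|e_j\|^2\le q$, and put $V_j=\mathrm{Id}+\sum_{l<j}e_le_l^\top$. Then
$$\sum_{j=1}^n\min\{1,\ e_j^\top V_j^{-1}e_j\}\le2q\log(1+n).$$

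## Appendix B. Proofs of Lemmas

In B.1–B.3 it suffices to treat one difference $g=f_j-f_i\in\Sigma(\beta,2\lambda)$ and then sum over pairs of arms.

### B.1 Proof of Lemma 1

There is nothing to prove if $\alpha\beta\le1$. Otherwise put $s=\min\{\beta,k+1\}$. Then $k<s\le k+1$ and $\alpha s>1$. Choose a constant $\ell\in(0,1]$ with $F(4\lambda\ell^s)^\alpha<\ell$.

Fix $x$, and let $A(x)=\max_{0\le q\le k}|g^{(q)}(x)|$. On an interval of length $\ell$ containing $x$, Taylor's theorem gives $|g|\le eA(x)+2\lambda\ell^s$. If $eA(x)\le2\lambda\ell^s$, this interval lies in $H(4\lambda\ell^s)$, contradicting Assumption 2. So $A(x)\ge c$ for every $x$.

The derivatives of order at most $k$ have a modulus of continuity that depends only on $\lambda$ and $s$. Hence $[0,1]$ splits into $C$ intervals, on each of which $|g^{(q)}|\ge c/2$ for some $q\le k$.

If $q=0$, the interval misses $\{|g|\le y\}$ for $y<c/2$. This settles the case $k=0$. If $q\ge1$, Fact 1 bounds the measure of the intersection by $Cy^{1/q}\le Cy^{1/k}$ for $y\le1$. For $y$ bounded away from zero, the claim is trivial. ∎

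### B.2 Proof of Lemma 2

The case $a=\infty$ follows from Lemma 1, so let $a<\infty$. Put $\ell=y^{1/s}$ and $d=\lceil s\rceil-1$. Take a maximal $\ell$-separated subset of $\{|g|\le16y\}$, and let $N$ be its size. At most $CN$ cells meet $\{|g|\le16y\}$, so it suffices to bound $N$.

Split the points into consecutive groups of $d+2$, discarding at most $d+1$ points. The convex hulls of the groups are disjoint. Let $I$ be one of them, with length $\ell'\ge\ell$. Let $P$ be the polynomial of degree at most $d$ that interpolates $g$ at the first $d+1$ points of the group.

Divided differences of order $q$ at these points are at most $16y(2/\ell)^q$ in absolute value. Newton's formula therefore gives
$$|P|\le Cy(\ell'/\ell)^d\le C(\ell')^s\quad\text{on }I.$$
By Rolle's theorem, each derivative of $g-P$ of order at most $d$ vanishes somewhere in $I$. The $d$-th derivative varies by at most $2\lambda(\ell')^{s-d}$ on $I$. Integrating $d$ times gives $|g-P|\le2\lambda(\ell')^s$. Thus $I\subseteq H(C(\ell')^s)$.

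By Lemma 1, the number of hulls with length in $[v,2v)$ is at most $Cv^{as-1}$. For $\ell\le v\le1$, this is at most $CW_s(y)$. At most $CL$ such ranges cover $[\ell,1]$. Since $W_s(y)\ge1$, we obtain $N\le CL\,W_s(y)$. ∎

### B.3 Proof of Lemma 3

Call $[x,x']$ a *passage* if $g(x)=3\epsilon$, $g(x')=2\epsilon$, and $2\epsilon<g<3\epsilon$ in between. Distinct passages have disjoint interiors. If $t\le T-n_\epsilon$ is unstable because of $g$, then $[t/T,(t+n_\epsilon)/T]$ contains a passage. Each passage accounts for at most $n_\epsilon+1$ such rounds.

Every passage is covered by cells of $\mathcal J(\beta,\epsilon)$. Split each cell into $C$ pieces on which $g$ is within $\epsilon/4$ of a polynomial $P$ of degree at most $d=\lceil\beta\rceil-1$. On any passage contained in a piece, $P-5\epsilon/2$ changes sign. So a piece contains at most $d$ passages, and it meets at most two others.

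By Lemma 2 there are at most $CL\,W_\beta(\epsilon)$ passages. Adding the last $n_\epsilon$ rounds proves the lemma. ∎

### B.4 Proofs of Lemmas 4 and 5

We begin with a bound used in both proofs. Let $\psi$ be the difference of two members of $\mathcal C_t(s,i)$. Let $I\subseteq[0,1]$ be an interval of length $\ell=(y/L^2)^{1/s}$. On $I$, the function $\psi$ is within $\eta=2y/L$ of a polynomial $P$ of degree at most $d=\lceil s\rceil-1$, and $|P|\le2$.

For $v\ge2\eta$, the set $\{x\in I:|P(x)|\ge v\}$ is a union of at most $C$ intervals. On each of them, $\psi$ has constant sign and $|\psi|\ge v/2$. If one of them contains $N$ plays of $i$ before round $t$, the constraints defining $\mathcal C_t(s,i)$ give $Nv/2\le2\sqrt{2LN}$. Hence
$$\#\{u<t:\ i_u=i,\ u/T\in I,\ |P(u/T)|\ge v\}\le CL/v^2.\tag{10}$$

**Lemma 4.** Fix $i$ and $I=[x_0,x_0+\ell]$. Let $t_1<\dots<t_N$ be the rounds in $I$ at which $i$ is played and $w_t(s,i)\ge y$. For each $j$, choose two members of $\mathcal C_{t_j}(s,i)$ that realize the width, and let $P_j$ be the resulting polynomial. Then $|P_j(t_j/T)|\ge y/2$.

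Summing (10) over the at most $CL$ levels $v=2\eta,4\eta,\dots$ gives
$$\sum_{l<j}P_j(t_l/T)^2\le CL^2+4\eta^2N.$$
Write $P_j$ in the variable $\tau=(x-x_0)/\ell\in[0,1]$, with coefficient vector $p_j$. Since $|P_j|\le2$ on $I$, we have $\|p_j\|\le C$. Let $e_j=(1,\tau_j,\dots,\tau_j^d)$, where $\tau_j$ corresponds to $t_j/T$, and define $V_j$ as in Fact 2. Then
$$p_j^\top V_jp_j\le A:=CL^2+4\eta^2N.$$
The Cauchy–Schwarz inequality gives $e_j^\top V_j^{-1}e_j\ge y^2/(4A)$. By Fact 2,
$$Ny^2\le CLA\le CL^3+CNy^2/L.$$
For large $T$, this gives $N\le CL^3/y^2$. Finally, $n$ consecutive rounds are covered by at most $1+n/(T\ell)$ intervals of length $\ell$. Summing over these intervals and over the arms proves the lemma. ∎

**Lemma 5.** Take $s=\beta$ and $y=\epsilon$, and let $\psi$ be the difference of the two members. By (3), the $n_\epsilon$ rounds lie in one interval of length $\ell$.

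Apply (10) at time $t+n_\epsilon$ with $v=4\epsilon/L$. At most $CL^3/\epsilon^2\le n_\epsilon/(4K)$ plays of $i$ have $|P|\ge v$. So $|P|<v$ in at least $n_\epsilon/(4K)$ of the rounds. Among these, choose $d+1$ rounds at mutual distance at least $cn_\epsilon$. Lagrange interpolation gives $|P(t/T)|\le Cv$. Hence $|\psi(t/T)|\le C\epsilon/L\le\epsilon$. ∎

### B.5 Proof of Lemma 6

Suppose that $R_g(I)<c/\Delta$. Then $\mathbb E_gN_I(2)\le16c/\Delta^2$.

Arm 2 has means in $[\frac14,\frac34]$. By the chain rule, the Kullback–Leibler divergence between the two laws of the history up to the end of $J$ is at most $C\Delta^2\,\mathbb E_gN_I(2)$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/4$.

Also, for small $c$, Markov's inequality gives $\mathbb P_g(N_J(2)\ge|J|/2)\le128c\le1/4$. Therefore $\mathbb P_{g'}(N_J(2)<|J|/2)\ge1/2$. Under $g'$, every other arm loses at least $\Delta/16$ on $J$. So $R_{g'}(J)\ge\Delta|J|/64$. ∎

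### B.6 Proof of Lemma 7

Either $\beta_h\le1/a$ or $1/a$ is an integer. In both cases $g^\circ\in\Sigma(\beta_h,C)$. Moreover $|\{|g^\circ|\le y\}|\le y^a\le y^{\alpha_h}$ for $y\le1$. So $g^\circ$ belongs to class $h$.

Since $\beta'\le1/\bar a\le1/a$, both $g^\circ$ and $(x-\Delta^{\bar a})_+^{1/\bar a}$ lie in $\Sigma(\beta',C)$. On $I_j$, write $x=(j-1+\tau)\ell$. Then
$$g^\circ(x)/\Delta=-1-(x/\Delta^a)^{1/a}.$$
The map $\tau\mapsto x/\Delta^a$ is affine, has slope at most one, and sends $[0,1]$ into $[0,1]$. Hence $g^\circ(x)(\chi(\tau)-1)=\ell^{\beta'}q_j(\tau)$, where $q_j\in\Sigma(\beta',C)$ has compact support in $(0,1)$. These perturbations have disjoint supports, so $g_\omega\in\Sigma(\beta',C)$.

It remains to check the margin. For $\Delta\le y\le1$, the set $\{|g_\omega|\le y\}$ has measure at most $\Delta^{\bar a}+y^{\bar a}\le2y^{\alpha'}$. For $y<\Delta$, it lies in the intervals $I_j$ with $j\in\omega$, and has measure at most
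$$Cm\ell\,(y/\Delta)^{\alpha'}\le C\Delta^{\bar a-\alpha'}y^{\alpha'}\le Cy^{\alpha'}.\qquad∎$$

## Appendix C. Proof of Corollary 1

For finite $a\ge0$ and $0<b\le1/(1+a)$, put
$$Q_a(b)=\frac{(1+a)\,b\,(1-ab)}{1+b}.$$
Its derivative has the sign of $1-2ab-ab^2$. At the right endpoint, $Q_a=1/(2+a)$ and the derivative has the sign of $1-a-a^2$.

So for $a\le\phi$, the maximum is $1/(2+a)$. For $a>\phi$, the maximum is strictly larger and is attained at the interior point $b=\sqrt{1+1/a}-1$. Substitution gives $\max_bQ_a(b)=\kappa(a)$ in both cases. The function $\kappa$ is decreasing, and $\kappa(\phi)=\phi^2$.

Consider targets that satisfy (i). By Section 7.2, condition (ii) needs checking only when $\bar a\beta'\le1$. In that case $a_{h'}=\alpha'\le\bar a$ and $b'\le1/(1+\bar a)$, and
$$(1-r_{h'})(1-\bar ab')=\frac{1+\alpha'}{1+\bar a}\,Q_{\bar a}(b')\le\kappa(\bar a)\le\kappa(a_h).\tag{11}$$

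**(a)** By (11), the targets $\rho_h=\max\{r_h,\kappa(a_h)\}$ satisfy Theorem 2 on every finite set of classes.

Enumerate the rational classes, and let $\mathcal H_m$ consist of the first $m$. Choose strictly increasing $T_m$ such that, for $T\ge T_m$, ERA on $\mathcal H_m$ has regret at most $T^{\rho_h+1/m}$ on $\mathcal P(\alpha_h,\beta_h;m,m)$ for every $h\in\mathcal H_m$. Use this policy when $T_m\le T<T_{m+1}$. It attains $\rho_h$ on every rational class.

Lowering $\alpha$ or $\beta$ only enlarges a class, for $F\ge1$. By (1), $\rho_h$ is continuous under approximation from below in both coordinates. Hence the policy attains $\rho_h$ on every class.

If $a_h\le\phi$, then $\kappa(a_h)\le r_h$ by (2). Otherwise $\kappa(a_h)<\phi^2$. So $\rho_h=r_h$ whenever $r_h\ge\phi^2$. If $\alpha\le1/2$, then $a_h\le1/2$ and $r_h\ge2/5>\phi^2$.

**(b)** Let $\alpha\le\phi$, and take $\rho_h=r_h$ on the classes with this $\alpha$. If $\bar a\le\phi$, then (11) gives condition (ii). The only other possibility is $\bar a=a_h=1$. The left side of (11) is then at most
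$$\tfrac{1+\phi}2\,\kappa(1)=(1+\phi)(3-2\sqrt2)<\tfrac13=r_h.$$
The diagonal construction of part (a), over rational $\beta$, now gives the required policy.

Let $\alpha>\phi$. Take $h=(\alpha,1/\alpha)$, and take $h'=(\alpha,\beta')$ with $b'=\sqrt{1+1/\alpha}-1$. Then $\beta'<1/\alpha$. If $\rho_{h'}=r_{h'}$, condition (ii) forces
$$\rho_h\ge\kappa(\alpha)>\frac1{2+\alpha}=r_h.$$

**(c)** Both classes in the last pair have minimax exponent at least $1/(2+\alpha)$. This tends to $\phi^2$ as $\alpha\downarrow\phi$. ∎
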